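# The limiting experiments for the mode of a weak directional signal of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the mode of a unimodal, rotationally symmetric distribution on the sphere when both the strength and the shape of the signal depend on the sample size. No smoothness is assumed: we only require a uniform background and exclude near-atoms. We identify every possible limit of the likelihood, viewed as a random measure on the parameter space. In the limit, the mode is revealed with some probability $\beta$, and otherwise the likelihood is a Gaussian multiplicative chaos. The number $\beta$ is the probability that a one-dimensional log-likelihood process crosses a straight line. This yields necessary and sufficient conditions for consistent inference and for contiguity to uniformity, critical cases included. We also construct confidence zones that are valid in finite samples, and show that not knowing the shape costs a bounded factor in sample size, which cannot be reduced to one. As an example, for the density $1-\eta+\eta/\|x-\theta\|$ on the two-dimensional sphere, with $n\eta^2$ fixed, the mode cannot be estimated consistently if $n\eta^2<8$, while it can be estimated at the root-$n$ rate if $n\eta^2>8$.

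*Keywords:* contiguity, convergence of statistical experiments, directional statistics, Gaussian multiplicative chaos, weak identifiability.

## 1. Introduction

Observations on the unit sphere sometimes come from a nearly uniform distribution with a slight excess around an unknown direction $\theta$. Arrival directions of cosmic rays are a standard example. Since $\theta$ is undefined under exact uniformity, one would like to know how weak the excess may be before inference on $\theta$ breaks down, and what the data still say about $\theta$ when it does.

Paindaveine and Verdebout (2017), hereafter PV, answered these questions for densities proportional to $h(\kappa_nx'\theta)$, where $h$ is fixed, increasing and smooth at zero, and $\kappa_n\to0$. In that model, everything is governed by $e_n=\|\mathrm E[X]\|$. Consistent inference is possible if $\sqrt n\,e_n\to\infty$. The limit is a $p$-dimensional Gaussian experiment if $\sqrt n\,e_n$ has a positive finite limit, and it is trivial if $\sqrt n\,e_n\to0$. The Watson test is rate-optimal throughout. Similar analyses were later carried out in high dimensions (Paindaveine and Verdebout, 2020) and for principal directions (Paindaveine, Remy and Verdebout, 2020). Kaji (2021) and Lee (2024) treat weak identification in general semiparametric models, along paths with square-integrable scores.

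With a fixed smooth $h$, however, every weak signal is to first order linear in $x'\theta$. This leaves out narrow sources, which resemble the sparse mixtures that PV mention as a related problem. It also leaves out signals whose information is spread over many angular scales. Consider, on $\mathcal S^2$, the density
$$
x\mapsto 1-\eta_n+\frac{\eta_n}{\|x-\theta\|} \tag{1.1}
$$
with respect to the uniform distribution, where $n\eta_n^2$ is constant. Here $e_n=\eta_n/3$, so the signal is in the intermediate regime of PV whatever the constant. Also, any two given modes can be told apart with probability tending to one. Neither fact predicts what happens: there is no consistent estimator of $\theta$ if $n\eta_n^2<8$, and there is a root-$n$ consistent one if $n\eta_n^2>8$.

In this paper we let the monotone profile of the signal depend on $n$ in an essentially arbitrary way, and we determine all the limits that can occur. Each of them is obtained by tossing a coin. With probability $\beta$, the mode is revealed. Otherwise, one observes a profile $\psi$, centred at the mode, in Gaussian white noise. The profile need not be square integrable, and the corresponding likelihood is a Gaussian multiplicative chaos. We express $\beta$ as a boundary crossing probability, which equals zero or one on either side of an explicit Kullback–Leibler threshold. We then show that a single confidence zone, valid for all unimodal signals, shrinks to a point as soon as a universal multiple of this threshold is exceeded. No valid zone reaches the threshold itself for all shapes.

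Several parts of this picture have precedents. For a bump living at a single scale, sharp detection thresholds are known; see Dümbgen and Spokoiny (2001), Dümbgen and Walther (2008) and Rivera and Walther (2013), as well as Ameen and Hajek (2026) for planted clusters on the circle. The critical window for one of many orthogonal Gaussian signals was described by Burnashev and Begmatov (1990) and Ingster (1997). Arias-Castro et al. (2008) found a multiscale detection threshold on trees. For location estimation on the line, Compton and Valiant (2025) attain the two-point lower bound up to a logarithmic factor in sample size for every known unimodal density, and Wang and Gao (2026) attain it adaptively for symmetric densities with monotone hazard rate. These works do not give limiting experiments or an exact threshold for general unimodal profiles.

Gaussian multiplicative chaos is due to Kahane (1985). Its interpretation as the likelihood of a randomized shift, which we use, is due to Shamov (2016). We also borrow the size-biasing method of Kahane and Peyrière (1976) and Lyons, Pemantle and Peres (1995), and the restriction of a second moment to points that stay below a barrier, as in Berestycki (2017). Our likelihoods are neither Gaussian nor indexed by a tree, and it is unimodality that makes these methods applicable (Lemmas A.2 and A.6).

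Section 2 introduces the model. Section 3 states the limit theorem and its statistical consequences. Section 4 deals with confidence zones and unknown shapes, and Section 5 with examples. Section 6 summarizes the results. All proofs are in the appendix.

## 2. Unimodal signals at finite resolution

Fix $p\ge2$, put $d=p-1$, and let $\sigma$ be the uniform probability measure on $\mathcal S=\mathcal S^{p-1}$. Write $A(r)$ for the measure of a cap with angular radius $r$, and $V(x,\theta)=A(\angle(x,\theta))$. A function $g$ on $(0,1)$ defines a function $g_\theta(x)=g(V(x,\theta))$ on $\mathcal S$, and $\int g_\theta\,d\sigma=\int_0^1g$.

Let $\mathcal F$ be the collection of non-increasing probability densities on $(0,1)$. The functions $f_\theta$, $f\in\mathcal F$, are exactly the densities with respect to $\sigma$ that are non-decreasing functions of $x'\theta$. We write $\mathrm P^{(n)}_{\theta,f}$ for the law of a random sample $X_1,\dots,X_n$ from $f_\theta$, and $\mathrm P^{(n)}_0$ for that of a uniform sample. We consider sequences $(f_n)$ in $\mathcal F$ subject to the following condition.

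**Assumption A.** For some $c_0>0$ and $\gamma\in(0,1)$, we have $f_n\ge c_0$ and
$$
n\int_0^{u_n}f_n\to0,\qquad\text{where }u_n=n^{-1}\exp\{-(\log n)^\gamma\}.
$$

The first requirement says that a uniform background is present. The second says that no observation is expected in a cap around the mode whose measure is far smaller than $1/n$. It holds for all uniformly bounded sequences, and for (1.1).

For an integrable $g\ge0$, put
$$
L_g(\theta)=e^{n(1-\int g)}\prod_{i=1}^ng_\theta(X_i).
$$
If $g$ is a density, this is the likelihood ratio with respect to $\mathrm P_0^{(n)}$. Throughout, $\phi(x)=x\log x-x+1$.

**Definition 2.1.** For an integer $k\ge1$, the *signal at resolution $k$*, denoted $f^{[k]}$, is obtained by replacing $f$ with its average on each of the intervals $(0,2^{-k})$ and $(1-2^{-k},1)$. We set
$$
K_{nk}=n\int_0^1\phi(f_n^{[k]}),\qquad Y_{nk}(\theta)=\log L_{f_n^{[k]}}(\theta)-k\log2 .
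$$

Thus $K_{nk}$ is the Kullback–Leibler information that the sample carries at resolution $k$, while $k\log2$ is the cost of searching among $2^k$ caps. Both ends of the interval are flattened because a narrow deficit at $-\theta$ has to be searched for, just like a narrow excess at $\theta$.

**Definition 2.2.** Let $\beta_{nm}=\mathrm P^{(n)}_{\theta,f_n}[\,Y_{nk}(\theta)\ge0\text{ for some }k\ge m\,]$. The sequence $(f_n)$ has *crossing probability* $\beta$ if
$$
\beta=\lim_{m\to\infty}\liminf_{n\to\infty}\beta_{nm}=\lim_{m\to\infty}\limsup_{n\to\infty}\beta_{nm}.
$$

Since $\beta_{nm}$ decreases in $m$, every sequence has a subsequence along which $\beta$ exists. The definition only involves the variables $V(X_i,\theta)$, which form a sample from $f_n$. In particular, $\beta$ depends neither on $\theta$ nor on $p$.

It remains to define the Gaussian limit. Let $W$ be the centred Gaussian process on $L^2(\sigma)$ with $\mathrm E[W(s)W(t)]=\int st\,d\sigma-\int s\,d\sigma\int t\,d\sigma$. For an integrable $g$ with mean zero, $W+g$ stands for the process $t\mapsto W(t)+\int gt\,d\sigma$, indexed by bounded $t$. Fix nested finite partitions of $\mathcal S$ into cells of positive measure, with mesh tending to zero, and let $T_j$ be the operator that averages over the cells of the $j$th partition.

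**Definition 2.3.** Let $\psi\in L^1(0,1)$ have mean zero. The *Gaussian multiplicative chaos* $\mathcal M_\psi$ is the almost sure weak limit of the positive measure-valued martingale
$$
\mathcal M_{\psi,j}(d\theta)=\exp\big\{W(T_j\psi_\theta)-\tfrac12\|T_j\psi_\theta\|_2^2\big\}\,\sigma(d\theta).
$$

If $\psi\in L^2$, then $\mathcal M_\psi$ has the usual Gaussian likelihood $\exp\{W(\psi_\theta)-\frac12\|\psi\|_2^2\}$ as a density.

## 3. Limiting experiments

Convergence of likelihood ratios at finitely many values of $\theta$ ignores the cost of searching for the mode. For (1.1), it produces the perfectly informative experiment at every positive value of $n\eta_n^2$. We therefore work with
$$
\mu_n(d\theta)=L_{f_n}(\theta)\,\sigma(d\theta),\qquad Z_n=\mu_n(\mathcal S),\qquad\Pi_n=\mu_n/Z_n .
$$
Here $\Pi_n$ is the posterior for the uniform prior, and $Z_n$ is the likelihood ratio of $\bar{\mathrm P}^{(n)}=\int\mathrm P^{(n)}_{\theta,f_n}\sigma(d\theta)$ with respect to $\mathrm P_0^{(n)}$. Measures on $\mathcal S$ carry the weak topology. Our main result is the following.

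**Theorem 3.1.** *Let $(f_n)$ satisfy Assumption A and have crossing probability $\beta$. Put $\psi_n=\sqrt n(f_n-1)$.*

*(i) If $\beta=1$, then $Z_n\to\infty$ and $\Pi_n\to\delta_\theta$ in $\mathrm P^{(n)}_{\theta,f_n}$-probability.*

*(ii) If $\beta<1$, then $(\psi_n)$ is relatively compact in $L^1(0,1)$. If moreover $\psi_n\to\psi$, then $\mathcal M_\psi$ has expectation $\sigma$, is almost surely non-zero and non-atomic, and*
$$
\mu_n\xrightarrow{\ \mathcal D\ }(1-\beta)\,\mathcal M_\psi\qquad\text{under }\mathrm P_0^{(n)}. \tag{3.1}
$$
*Furthermore, for every bounded continuous function $H$,*
$$
\int\mathrm E^{(n)}_{\theta,f_n}[H(\theta,\Pi_n)]\,\sigma(d\theta)\to\beta\int H(\theta,\delta_\theta)\,\sigma(d\theta)+(1-\beta)\,\mathrm E\!\int H\Big(\theta,\frac{\mathcal M_\psi}{\mathcal M_\psi(\mathcal S)}\Big)\mathcal M_\psi(d\theta). \tag{3.2}
$$

The last expectation in (3.2) describes the joint law of a uniform $\theta$ and of its posterior when $W+\psi_\theta$ is observed; see (A.8) below. So (3.2) is the coin tossing description given in the introduction, and the coin is independent of $\theta$ and of the Gaussian observation.

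The regimes of PV are special cases. Beyond contiguity, $\beta=1$. Under contiguity, $\beta=0$ and $\psi_\theta(x)=\xi\sqrt p\,x'\theta$, where $\xi$ is their locality parameter. Under strict contiguity, $\beta=0$ and $\psi=0$.

The next result gives the statistical meaning of $\beta$. The procedures in it may depend on $f_n$.

**Corollary 3.1.** *Let the assumptions of Theorem 3.1 hold.*

*(i) For all estimators $\hat\theta_n$ and all $r_n\to0$,*
$$
\limsup_{n\to\infty}\int\mathrm P^{(n)}_{\theta,f_n}[\angle(\hat\theta_n,\theta)\le r_n]\,\sigma(d\theta)\le\beta .
$$
*For some $r_n\to0$, a draw from $\Pi_n$ attains the limit $\beta$ at every $\theta$. Hence the mode can be estimated consistently if and only if $\beta=1$.*

*(ii) The sequences $\bar{\mathrm P}^{(n)}$ and $\mathrm P_0^{(n)}$ are mutually contiguous if and only if $\beta=0$. They are asymptotically singular if and only if $\beta=1$.*

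*(iii) Let $\beta<1$, $\psi_n\to\psi$ and $\alpha\in(0,1)$. The largest power against $\bar{\mathrm P}^{(n)}$ of a test with level $\alpha$ under uniformity converges to*
$$
\beta+(1-\beta)\int_{1-\alpha}^1Q_\psi(t)\,dt<1,
$$
*where $Q_\psi$ is the quantile function of $\mathcal M_\psi(\mathcal S)$.*

The null hypothesis $\theta=\theta_0$ considered by PV contains the uniform distribution. Part (iii) therefore bounds the average power of every valid test for their problem.

Outside critical cases, $\beta$ is determined by a deterministic quantity. Put
$$
\rho^-=\lim_{m\to\infty}\liminf_{n\to\infty}\,\sup_{k\ge m}\frac{K_{nk}}{k\log2},\qquad
\rho^+=\lim_{m\to\infty}\limsup_{n\to\infty}\,\sup_{k\ge m}\frac{K_{nk}}{k\log2}.
$$

**Corollary 3.2.** *Let Assumption A hold. If $\rho^->1$, then $\beta=1$. If $\rho^+<1$, then $\beta=0$.*

The information $K_{nk}$ accumulates over all resolutions up to $k$. A signal can thus be located even though no single scale carries enough information to pay for the search. This is what happens in (1.1).

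## 4. Confidence zones and adaptation to the shape

Call *template* any non-negative, non-increasing, integrable function $g$ on $(0,1)$, and write $\tau_g=\int|g-1|$. Consider a countable family of templates with positive weights $\omega(g)$ whose sum is at most one. Put
$$
\nu_n(d\theta')=\sum_g\omega(g)\,e^{-n\tau_g^2}L_g(\theta')\,\sigma(d\theta'),\qquad w(\theta,\theta')=A\big(\tfrac12\angle(\theta,\theta')\big).
$$
Let $\bar X_n$ be the sample mean, $z=\sqrt{2/\alpha}$ and $t_n=2p(\sqrt n\|\bar X_n\|+z)$. We consider the zone
$$
\mathcal C_n=\Big\{\theta\in\mathcal S:\ \inf_{s\ge0}\|\sqrt n\bar X_n-s\theta\|\le z,\quad\int e^{-t_n^2/w(\theta,\theta')^2}\,\nu_n(d\theta')\le\frac2\alpha\Big\}. \tag{4.1}
$$
The first condition is a one-sided, conservative version of the Watson test. The second excludes $\theta$ when some template fits well away from $\theta$. Applying Markov's inequality to a mixture of likelihood ratios goes back at least to Robbins (1970). We say that a sequence of zones *shrinks* if their diameters tend to zero in $\mathrm P^{(n)}_{\theta,f_n}$-probability for every $\theta$.

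**Theorem 4.1.** *(i) For every family of templates, and all $n$, $\theta$ and $f\in\mathcal F$, we have $\mathrm P^{(n)}_{\theta,f}[\theta\in\mathcal C_n]\ge1-\alpha$.*

*(ii) Let the assumptions of Theorem 3.1 hold. If $\beta=1$, then the zone based on the single template $f_n$ shrinks. If $\beta<1$, then no sequence of zones with the coverage property in (i) shrinks.*

For unknown shapes, we use step functions weighted by their description length, in the spirit of Barron and Cover (1991). For integers $q,k\ge1$, let $J=qk+2$ and $v_j=2^{-j/q}$. Let $I_j=(v_{j+1},v_j]$ for $0\le j<J$, and $I_J=(0,v_J]$. Given non-negative integers $m_j^\pm$, $0\le j\le J$, define $a_j^\pm\ge0$ by
$$
n|I_j|\,\phi(1\pm a_j^\pm)=q^2m_j^\pm,
$$
and discard the choices for which some $a_j^-\in[0,1]$ does not exist. Set $g_\pm(u)=\max\{a_j^\pm:v_j\ge u\}$ and
$$
g(u)=1+g_+(u)-g_-(1-u),\qquad\omega(g)=(2qk)^{-2}\prod_{j,\pm}(1-e^{-q})e^{-qm_j^\pm}.
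$$
These weights sum to less than one. The resulting zone (4.1) is denoted $\mathcal C_n^{\rm ad}$. Its performance involves the number of scales at which the signal is active,
$$
N_{nk}=\sum_{j=1}^k\min\Big\{1,\ n2^{-j}\big[\phi(f_n(2^{-j}))+\phi(f_n(1-2^{-j}))\big]\Big\}\le k .
$$

**Theorem 4.2.** *(i) For every $\varepsilon>0$, there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that $\mathcal C_n^{\rm ad}$ shrinks whenever Assumption A holds and, for some $k_n\to\infty$,*
$$
K_{nk_n}\ge(1+\varepsilon)k_n\log2+C_\varepsilon N_{nk_n}. \tag{4.2}
$$
*In particular, under Assumption A, it shrinks whenever $\rho^-$ exceeds a universal constant.*

*(ii) There are $\rho_1>1$ and $\alpha_0>0$ with the following property. For any sequence of zones $\mathcal D_n$ with coverage at least $1-\alpha_0$ over $\mathcal F$, there are $\theta_n$ and $f_n\in\mathcal F$, with $\frac12\le f_n\le2$ and $\rho^-\ge\rho_1$, such that*
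$$
\liminf_{n\to\infty}\mathrm P^{(n)}_{\theta_n,f_n}\big[\sigma(\mathcal D_n)>\tfrac12\big]\ge\tfrac12 .
$$

Since $K_{nk}$ is proportional to the sample size for a given signal, the worst-case price of an unknown shape is a finite factor strictly larger than one. There is no first-order price when $N_{nk_n}=o(k_n)$.

## 5. Examples

**Narrow sources.** Let $g\in\mathcal F$ be bounded and extended by zero, and let $f_n(u)=1-\eta_n+\eta_ns_n^{-1}g(u/s_n)$. Assume that
$$
s_n\to0,\qquad\frac{\eta_n}{s_n}\to0,\qquad\frac{n\eta_n^2\int g^2}{2s_n\log(1/s_n)}\to\rho\in(0,\infty).
$$
Expanding $\phi$ at one gives $\rho^\pm=\rho$. Moreover, $\sqrt n\eta_n\to0$, so $\psi=0$, and the Watson test is blind by Theorem 4.1(iv) of PV. If $\rho<1$, then $\mu_n\to\sigma$ and no test has non-trivial average power. If $\rho>1$, then $\mathcal C_n^{\rm ad}$ shrinks, since $N_{nk}=O(1)$ for $k=\log_2(1/s_n)+O(1)$.

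Now take $g=1$, $s_n=2^{-k_n}$ and $K_{nk_n}=k_n\log2+x\sqrt{2k_n\log2}$. By Lemma A.1, only the index $k_n$ matters for crossing, and the central limit theorem gives $\beta=\Phi(x)$. This recovers the classical Gaussian window, and shows that every $\beta\in[0,1]$ occurs.

**Cusps.** Let $f_n=1+\psi/\sqrt n$, where $\psi$ is non-increasing, bounded below, has mean zero, and satisfies $\psi(u)\sim\xi u^{-1/2}$ as $u\to0$. Assumption A holds, and $\|\psi^{[k]}\|_2^2\sim\xi^2k\log2$. We have $K_{nk}\le(\frac12+o(1))\|\psi^{[k]}\|_2^2$ uniformly in $k$, with equality in the limit for each fixed $k$. Hence $\rho^\pm=\xi^2/2$.

**Theorem 5.1.** *Let $f_n(u)=1+\xi n^{-1/2}(u^{-1/2}-2)$. The mode can be estimated consistently if and only if $\xi\ge\sqrt2$. If $\xi>\sqrt2$, a draw from $\Pi_n$ has error $O_{\rm P}(n^{-1/(p-1)})$, and no estimator has an error of smaller order uniformly in $\theta$.*

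On $\mathcal S^2$, we have $V(x,\theta)=\|x-\theta\|^2/4$, so (1.1) is this model with $\xi^2=n\eta_n^2/4$.

On the circle, one cusp leads to an explicit power envelope. Take $\psi(u)=\xi\sqrt2\sum_{j\ge1}j^{-1/2}\cos(j\pi u)$ with $\xi<\sqrt2$. This function is a positive mixture of centred Poisson kernels, so it decreases, and $\psi(u)\sim\xi u^{-1/2}$. Also, $\int\psi_\theta\psi_{\theta'}d\sigma=-\xi^2\log\|\theta-\theta'\|$. The chaos does not depend on the approximation used to construct it (Shamov, 2016, Corollary 18). By Theorem 1.1 of Remy (2020), its total mass is distributed as $\mathcal E^{-\xi^2/2}/\Gamma(1-\xi^2/2)$, where $\mathcal E$ is standard exponential. The optimal power in Corollary 3.1(iii) is therefore
$$
\frac1{\Gamma(1-\xi^2/2)}\int_0^{-\log(1-\alpha)}x^{-\xi^2/2}e^{-x}\,dx .
$$
It tends to $\alpha$ as $\xi\to0$ and to one as $\xi\to\sqrt2$.

## 6. Summary

In fixed dimension and under Assumption A, the limit of a weak unimodal signal is described by a crossing probability $\beta$ and, when $\beta<1$, by a profile $\psi$. The first is the largest probability with which the mode can be located. The second determines, through a Gaussian multiplicative chaos, what can be learnt otherwise. The mean resultant length, which governs the model of PV, does not determine $\beta$ in general.

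Valid confidence zones can shrink exactly when $\beta=1$, and a single zone does so for all shapes at a bounded cost in sample size. We have not determined the smallest possible value of this cost, and the zone (4.1) was not designed for ease of computation.

## Appendix A. Proofs

We drop the index $n$ where convenient, and write $\mathrm P_\theta$, $\mathrm E_\theta$, $L=L_f$ and $\ell_k=\log f^{[k]}$. The letters $C,c$ denote positive constants that do not depend on $n$ or $k$. Let $r_k$ be defined by $A(r_k)=2^{-k}$. Concavity of the sine gives $A(tr)\ge t^dA(r)$ for $t\in[0,1]$. Hence the rings
$$
R_k=\{\theta':2^{-k}\le w(\theta,\theta')<2^{1-k}\},\qquad k\ge1,
$$
which partition $\mathcal S\setminus\{\theta\}$, satisfy $\sigma(R_k)\le C2^{-k}$. If $w(\theta,\theta')\ge v$, then the open caps of measure $v$ centred at $\theta$ and $\theta'$ are disjoint, and so are those centred at $-\theta$ and $-\theta'$. We will use the elementary inequalities
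$$
x\log^2x\le C(1+\log_+x)\phi(x),\qquad\phi(x)\le C(1+\log_+x)\frac{(x-1)^2}x. \tag{A.1}
$$

We start with a reduction. Under Assumption A, let $\bar k=O(\log n)$ be the smallest integer with $2^{-\bar k}\le u_n$. With probability tending to one, no observation falls in the two caps on which $f$ and $f^{[\bar k]}$ may differ. The corresponding sample laws are therefore at total variation distance $o(1)$. Replacing $f$ with $f^{[\bar k]}$ thus affects neither $\beta$, nor the limit points of $(\psi_n)$, nor the conclusions of Theorem 3.1. Since $f^{[k]}\le2^k$, and $\phi\le1$ on $[0,2]$, we also have
$$
0\le K_k-K_{\bar k}\le kn\int_0^{u_n}f+nu_n=o(1)\,k\qquad(k>\bar k), \tag{A.2}
$$
so $\rho^\pm$ are unchanged. In Lemmas A.1 and A.4–A.7, and in the proof of Theorem 3.1, we may and do assume that $f=f^{[\bar k]}$ and that $n$ is large. Then $\log f\le(\log n)^\gamma$.

**Lemma A.1.** *We have $|\ell_k|\le C(k+K_k)^\gamma$ and $n\int f\ell_k^2\le C(k+K_k)^{1+\gamma}$. For each $\varepsilon>0$, there is $c_\varepsilon>0$ such that*
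$$
\mathrm P_\theta\big[|Y_k-(K_k-k\log2)|\ge\varepsilon(k+K_k)\big]\le2\exp(-c_\varepsilon k^{1-\gamma}).
$$

*Proof.* We have $\ell_k\ge\log c_0$. If $2^k\ge n$, then $\ell_k\le(\log n)^\gamma\le k^\gamma$. Otherwise, $\phi(\sup f^{[k]})\le2^kK_k/n\le K_k$. This proves the first bound. The second follows from (A.1), since $\int f\ell_k^2=\int f^{[k]}\ell_k^2$. As $n\int f\ell_k=K_k$, the last bound is Bernstein's inequality. ∎

The next two lemmas do not require Assumption A.

**Lemma A.2.** *Let $f\in\mathcal F$ and $w(\theta,\theta')\ge v>0$.*

*(i) For every template $g$, we have $\mathrm E_\theta[L_g(\theta')]\le\exp(n\tau_f\tau_g/v)$.*

*(ii) Assume that $f>0$, and let $h=\max\{f(1-v),\min(f,f(v))\}$. Then $\mathrm E_\theta[L(\theta')/L_h(\theta)]\le1$. If $v=2^{-k}$, then also $\mathrm E_\theta[L_h(\theta)/L_{f^{[k]}}(\theta)]\le1$.*

*Proof.* (i) By $x\le e^{x-1}$, the expectation is at most $\exp\{n\int(f_\theta-1)(g_{\theta'}-1)d\sigma\}$. Outside the cap of measure $v$ centred at $\theta$, monotonicity gives $(f_\theta-1)_+\le v^{-1}\int(f-1)_+$. The analogous bound holds for $g_{\theta'}$. The two caps are disjoint and $\int(f-1)_+=\tau_f/2$, so
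$$
\int(f_\theta-1)_+(g_{\theta'}-1)_+\,d\sigma\le\frac{\tau_f}v\int(g-1)_+.
$$
The negative parts are treated in the same way with the antipodal caps, and the mixed terms are non-positive.

(ii) Where $f_\theta>h_\theta$, we have $V(x,\theta)<v$, hence $f_{\theta'}\le f(v)=h_\theta$. Similarly, $f_{\theta'}\ge h_\theta$ where $f_\theta<h_\theta$. Thus $(f_\theta-h_\theta)(f_{\theta'}-h_\theta)\le0$, that is, $f_\theta f_{\theta'}/h_\theta\le f_\theta+f_{\theta'}-h_\theta$. Integrating yields
$$
\int\frac{f_\theta f_{\theta'}}{h_\theta}\,d\sigma\le2-\int h\le e^{1-\int h},
$$
which is the first claim. For the second, $h$ is constant on both flattened intervals, so that $\int fh/f^{[k]}=\int h\le e^{\int h-1}$. ∎

**Lemma A.3.** *The zone (4.1) has coverage at least $1-\alpha$ over $\mathcal F$. It shrinks if $\sqrt n\,\tau_{f_n}\to\infty$, or if $\nu_n(\mathcal S)\to\infty$ in probability.*

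*Proof.* By symmetry, $\mathrm E_\theta[X_1]=e_f\theta$. Put $D(u)=\int_0^u(f-1)$ and $y(u)=\cos A^{-1}(u)$. The function $D$ is concave, vanishes at $0$ and $1$, and has maximum $\tau_f/2$. Hence $D(u)\ge\frac12\tau_f\min(u,1-u)$, and
$$
e_f=\int D\,d(-y)\ge\frac{\tau_f}2\int|y|\ge\frac{\tau_f}2\int y^2=\frac{\tau_f}{2p}.
$$
By Chebyshev's inequality, $\sqrt n\|\bar X_n-e_f\theta\|\le z$ with probability at least $1-\alpha/2$. On this event, the first condition in (4.1) holds and $t_n\ge\sqrt n\,\tau_f$. Lemma A.2(i) and the inequality $\tau_f\tau_g/w\le\tau_g^2+\tau_f^2/w^2$ give
$$
\mathrm E_\theta\int e^{-n\tau_f^2/w(\theta,\theta')^2}\nu_n(d\theta')\le1 .
$$
Markov's inequality then proves the coverage statement.

Suppose that $\mathcal C_n$ contains two points at angle at least $r$. The first condition forces $\sqrt n\|\bar X_n\|\le z/\sin(r/2)$, which bounds $t_n$. Every $\theta'$ is at angle at least $r/2$ from one of the two points, so the second condition forces $\nu_n(\mathcal S)\le(4/\alpha)\exp\{t_n^2/A(r/4)^2\}$. Under either assumption of the lemma, one of these two bounds fails with probability tending to one. ∎

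For $\lambda>1$, put $g_+^*(u)=(f^{[k]}(\lambda u)-1)_+$ and $g_-^*(u)=(1-f^{[k]}(1-\lambda u))_+$, both being zero when $\lambda u\ge1$.

**Lemma A.4.** *Fix $\lambda>1$ and let $k=k_n\to\infty$. Let $g(u)=1+g_+(u)-g_-(1-u)$, where the $g_\pm$ are non-increasing and $0\le g_\pm\le g_\pm^*$. Then, under $\mathrm P_\theta$,*
$$
\log\int L_g\,d\sigma\ge n\int\phi(g)-k\log2-o_{\rm P}(k+K_k).
$$
*If $g_\pm=g^*_\pm$, then $g\in\mathcal F$ and $n\int\phi(g)=K_k/\lambda$.*

*Proof.* The last statement is a change of variables. Let $B$ be the cap with centre $\theta$ and radius $(1-\lambda^{-1/d})r_k$, so that $\sigma(B)\ge c2^{-k}$. If $\theta'\in B$ and $V(x,\theta)\ge2^{-k}$, then $\angle(x,\theta')\ge\lambda^{-1/d}\angle(x,\theta)$, and hence $\lambda V(x,\theta')\ge V(x,\theta)$. Since $f^{[k]}$ is maximal on $(0,2^{-k})$, it follows that $g_+(V(x,\theta'))\le(f^{[k]}_\theta(x)-1)_+$ for all $x$. The same argument applies at the antipode. Thus $g_{\theta'}$ lies pointwise between $1$ and $f_\theta^{[k]}$, so that
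$$
\int f^{[k]}_\theta\log g_{\theta'}\,d\sigma\ge\int g\log g,\qquad|\log g_{\theta'}|\le|\log f^{[k]}_\theta|. \tag{A.3}
$$

Let $\bar\ell(x)$ be the average of $\log g_{\theta'}(x)$ over $\theta'\in B$. By Jensen's inequality,
$$
\log\int L_g\,d\sigma\ge\log\sigma(B)+n\Big(1-\int g\Big)+\sum_i\bar\ell(X_i).
$$
The measure of the intersection of two caps decreases with the distance between their centres. Writing $\log g$ as an integral over its level sets, we see that $\bar\ell$ is a non-increasing function of $V(x,\theta)$. Now $V(X_i,\theta)$ is stochastically smaller under $f$ than under $f^{[k]}$, so it suffices to bound the sum from below under $f^{[k]}$. There, by (A.3) and Lemma A.1, the last two terms have mean at least $n\int\phi(g)$ and variance at most $C(k+K_k)^{1+\gamma}$. ∎

Call the sequence $(f_n)$ *strong* if $K_{nk_n}\ge k_n$ for some $k_n\to\infty$. Call it *moderate* if, for some $m_0$, we have $K_{nk}\le k$ for all $k\ge m_0$ and all large $n$. A sequence without a strong subsequence is moderate. Since $\log2<1$, Lemma A.1 shows that strong sequences have $\beta=1$.

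For a moderate sequence and a fixed $k\ge m_0$, both flattened values $a$ of $f^{[k]}$ satisfy $n2^{-k}\phi(a)\le k$. By monotonicity, for large $n$,
$$
|\psi_n|\le C\sqrt{k2^k}\ \text{ on }[2^{-k},1-2^{-k}],\qquad\int_{[2^{-k},1-2^{-k}]^c}|\psi_n|\le C\sqrt{k2^{-k}}. \tag{A.4}
$$
By Helly's theorem, $(\psi_n)$ is then relatively compact in $L^1$. In particular, $\sqrt n\,\tau_f=O(1)$, and Lemma A.2(i) gives
$$
\mu_n\{\theta':w(\theta,\theta')\ge v\}=O_{\rm P}(1)\quad\text{under }\mathrm P_\theta,\text{ for each fixed }v>0. \tag{A.5}
$$

The next lemma compares the likelihood measure with the process $Y_k$, up to powers of $k$. The one after it shows that such factors do not affect the crossing probability.

**Lemma A.5.** *Let the sequence be moderate and let $m$ be large. With $\mathrm P_\theta$-probability at least $1-C/m$,*
$$
k^{-C}\mu_n(R_k)\le e^{Y_k(\theta)}\le k^CZ_n\qquad\text{for all }k\ge m .
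$$

*Proof.* It suffices to show that, for each $k$, each inequality fails with probability $O(k^{-2})$. For the first, integrate the first bound of Lemma A.2(ii) over $R_k$, and apply Markov's inequality at level $k^2$ to both bounds of that lemma.

For the second, let $\ell=\ell_k$, let $B$ be the cap with centre $\theta$ and radius $k^{-5}r_k$, and take $\theta'\in B$. For $1\le j\le k$, put
$$
\Omega_j=\{x:2^{-j-1}\le\min(V(x,\theta),1-V(x,\theta))\le2^{-j}\},\qquad b_j=\sup|f^{[j+2]}-1|.
$$
Outside these sets, $\ell_{\theta'}=\ell_\theta$. On $\Omega_j$, we have $|f_\theta-1|\le b_j$ and $|\ell_\theta|,|\ell_{\theta'}|\le C\log(1+b_j)$. The level sets $\{\ell_\theta>t\}$ and $\{\ell_{\theta'}>t\}$ are caps of equal radius. Their symmetric difference meets $\Omega_j$ in a set of measure at most $Ck^{-5}r_kr_j^{d-1}\le Ck^{-5}2^{-j}$. Therefore
$$
\int_{\Omega_j}|\ell_{\theta'}-\ell_\theta|\,d\sigma\le Ck^{-5}2^{-j}\log(1+b_j).
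$$
Moreover, $n2^{-j}b_j\log(1+b_j)\le CK_{j+2}\le Ck$ and $\log(1+b_j)\le Ck$. Summing over $j$, and using $\int\ell_{\theta'}d\sigma=\int\ell_\theta\,d\sigma$, we get
$$
\Big|n\int f_\theta(\ell_{\theta'}-\ell_\theta)\,d\sigma\Big|\le Ck^{-3},\qquad n\int f_\theta(\ell_{\theta'}-\ell_\theta)^2d\sigma\le Ck^{-2}.
$$
Thus $\sum_i(\ell_{\theta'}-\ell_\theta)(X_i)$ has second moment $O(k^{-2})$, and so has its average over $\theta'\in B$. By Jensen's inequality, outside an event of probability $O(k^{-2})$,
$$
\int L_{f^{[k]}}\,d\sigma\ge e^{-1}k^{-5d}e^{Y_k}.
$$
Finally, for any $g\in\mathcal F$, rotational invariance gives
$$
\mathrm E_\theta\Big[Z_n^{-1}\int L_g\,d\sigma\Big]=\mathrm E_0\Big[\int L_g\,d\sigma\Big]=1. \tag{A.6}
$$
One more application of Markov's inequality completes the proof. ∎

**Lemma A.6.** *Let the sequence be moderate, and let $E_m^\pm$ be the event that $Y_k(\theta)\ge\pm(\log k)^2$ for some $k\ge m$. Then $\mathrm P_\theta[E_m^-\setminus E_m^+]\to0$ as $m\to\infty$, uniformly in large $n$.*

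*Proof.* Call $k\ge m$ *relevant* if $K_k\ge k/2$. Since $1/2<\log2$, Lemma A.1 shows that the other indices contribute $o(1)$ to the probability of $E_m^-$. We construct a small change of the sample law that raises all relevant $Y_k$ at once.

The function $\chi_k=1-1/f^{[k]}$ is non-increasing, bounded in absolute value by $1/c_0$, and satisfies $\int f\chi_k=0$. For $l\le k$,
$$
n\int f\chi_l\chi_k=n\int(f^{[k]}-1)\chi_l=n\int\frac{(f^{[l]}-1)^2}{f^{[l]}}=:H_l\ge0 .
$$
By (A.1) and Lemma A.1, $H_l\ge cl^{1-\gamma}$ when $l$ is relevant. For each $j$ such that $[2^j,2^{j+1})$ contains a relevant index, let $l_j$ be the smallest one. Summing over these $j$, put
$$
\tilde f=f\Big(1+\sum_jj^{-2}H_{l_j}^{-1/2}\chi_{l_j}\Big).
$$
For large $m$, this is a probability density, and
$$
n\int\frac{(\tilde f-f)^2}f\le\Big(\sum_{j\ge\log_2m-1}j^{-2}\Big)^2=o(1).
$$
Samples of size $n$ from $f$ and from $\tilde f$ are therefore at total variation distance $o(1)$.

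Since $\tilde f/f$ is non-increasing, there are independent pairs $(V_i,\tilde V_i)$ with marginal densities $f$ and $\tilde f$, and with $\tilde V_i\le V_i$. Let $Y_k$ and $\tilde Y_k$ be the corresponding processes. For $x\ge y\ge c_0$, we have $\log x-\log y\ge c_0(1/y-1/x)$, so
$$
\tilde Y_k-Y_k\ge\sum_{i=1}^nc_0\big\{\chi_k(\tilde V_i)-\chi_k(V_i)\big\}.
$$
The summands are independent and take values in $[0,1]$. For a relevant $k\in[2^j,2^{j+1})$, the sum has mean
$$
c_0n\int(\tilde f-f)\chi_k\ge c_0j^{-2}H_{l_j}^{1/2}\ge ck^{(1-\gamma)/3}.
$$
By Chernoff's inequality, with probability $1-o(1)$ it exceeds $2(\log k)^2$ for all relevant $k$. Hence the probability of $E_m^-$ under $f$ is at most that of $E_m^+$ under $\tilde f$, plus $o(1)$. The total variation bound concludes the proof. ∎

When $\beta$ exists, choose $m_n\to\infty$ so slowly that $\beta_{nm_n}\to\beta$, and define
$$
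G_n(\theta)=\{Y_k(\theta)<0\text{ for all }k\ge m_n\}.
$$
Let $W_n(t)=n^{-1/2}\sum_i\{t(X_i)-\int t\,d\sigma\}$. We view $W_n$ and $W$ as random elements of $\mathbb R^{\mathbb N}$, through their values at the indicators of the cells of our partitions.

If the sequence is moderate and $\psi_n\to\psi$, put $\Gamma(\theta,\theta')=\int\psi_\theta\psi_{\theta'}\,d\sigma$ for $\theta'\ne\pm\theta$. By (A.4), the sphere splits into two sets, with $(\psi_n)_\theta$ uniformly bounded on one and $(\psi_n)_{\theta'}$ on the other. Hence $\Gamma$ is well defined, and $(\psi_n)_\theta(\psi_n)_{\theta'}\to\psi_\theta\psi_{\theta'}$ in $L^1$.

**Lemma A.7.** *Let the sequence be moderate, with crossing probability $\beta$, and let $\psi_n\to\psi$. For bounded continuous $b$ and $\theta'\ne\pm\theta$,*
$$
\mathrm E_0\big[b(W_n)L(\theta)1_{G_n(\theta)}\big]\to(1-\beta)\,\mathrm E[b(W+\psi_\theta)],
$$
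$$
\mathrm E_0\big[b(W_n)L(\theta)L(\theta')1_{G_n(\theta)\cap G_n(\theta')}\big]\to(1-\beta)^2e^{\Gamma(\theta,\theta')}\,\mathrm E[b(W+\psi_\theta+\psi_{\theta'})].
$$

*Proof.* We prove the second statement. The first is obtained by omitting $\theta'$ throughout.

The measure $L(\theta)L(\theta')\,d\mathrm P_0$ has total mass tending to $e^{\Gamma(\theta,\theta')}$. Once normalized, it is the law of a sample from the density $q_n\propto f_\theta f_{\theta'}$, and $\sqrt n(q_n-1)\to\psi_\theta+\psi_{\theta'}$ in $L^1$. Let $t$ be constant on the cells of one of our partitions. A Taylor expansion shows that, under $q_n$, the expectation of $e^{W_n(t)}$ converges to that of $e^{(W+\psi_\theta+\psi_{\theta'})(t)}$. Tilting by $e^{W_n(t)}$ produces a sample from $q_n^t\propto q_ne^{t/\sqrt n}$. By the continuity theorem for moment generating functions, it suffices to show that $G_n(\theta)\cap G_n(\theta')$ has limiting probability $(1-\beta)^2$ under each $q_n^t$.

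Let $D$ be the union of the caps of measure $2^{-l}$ centred at $\pm\theta$, and define $D'$ in the same way from $\theta'$. Fix $l$ so large that $D$ and $D'$ are disjoint. By (A.4), $q_n^t=f_\theta\{1+O(n^{-1/2})\}$ uniformly on $D$. Also $Y_l(\theta)=O_{\rm P}(1)$, both under $q_n^t$ and under $f_\theta$, because $\ell_l=O(n^{-1/2})$ and both densities are within $O(n^{-1/2})$ of one in $L^1$. For $k\ge l$, the random part of $Y_k(\theta)-Y_l(\theta)$ is the sum of $(\ell_k-\ell_l)_\theta$ over the observations in $D$.

Uniformly in $k$,
$$
\int f|\ell_k|\le\frac{K_k}n+\tau_f=O(n^{-1/2}),\qquad\int f\ell_k^2=O\Big(\frac{\log^2n}n\Big),
$$
and there are only $O(\log n)$ distinct functions $\ell_k$. By Chebyshev's inequality, the sums over $D$ therefore change by $O_{\rm P}(1)$, uniformly in $k$, if one adds or removes $O_{\rm P}(\sqrt n)$ independent points whose density on $D$ is at most $Cf_\theta$. The same holds on $D'$.

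We make three such changes. First, replace the sample with a Poisson process of intensity $nq_n^t$. Its restrictions to $D$ and $D'$ are independent. Second, couple these restrictions separately with Poisson processes of intensities $nf_\theta$ and $nf_{\theta'}$; the discrepancies have intensities at most $C\sqrt nf_\theta$ and $C\sqrt nf_{\theta'}$. Third, return each of the two processes to a sample of size $n$.

It follows that $(Y_k(\theta))_{k\ge l}$ and $(Y_k(\theta'))_{k\ge l}$ are within $O_{\rm P}(1)$, uniformly in $k$, of two independent processes, each having the law of $(Y_k(\theta))_{k\ge l}$ under $\mathrm P_\theta$. Since $(\log m_n)^2\to\infty$, Lemma A.6 gives the limit $(1-\beta)^2$. ∎

**Proof of Theorem 3.1.** By passing to subsequences, we may assume that the sequence is either strong or moderate.

*Strong sequences.* Here $\beta=1$. Lemma A.4, with $g_\pm=g_\pm^*$ and $\lambda\log2<1$, gives $\int L_g\,d\sigma\to\infty$ in probability. By (A.6), $Z_n\to\infty$. By Lemma A.3, applied along subsequences on which $\sqrt n\,\tau_f$ is bounded or diverges, the zone based on the template $f$ shrinks for every $\alpha$. It contains $\theta$ with probability at least $1-\alpha$, so its expected posterior mass is also at least $1-\alpha$. Since $\alpha$ is arbitrary, $\Pi_n\to\delta_\theta$.

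*Moderate sequences: the two outcomes.* We work under $\mathrm P_\theta$. By Lemma A.6, the event $G_n(\theta)^c$ implies $E^+_{m_n}$, up to probability $o(1)$. Lemma A.5 and (A.5) then give, in probability,
$$
Z_n\to\infty\quad\text{and}\quad\Pi_n\to\delta_\theta\qquad\text{on }G_n(\theta)^c. \tag{A.7}
$$
This completes the proof of (i). From now on, $\beta<1$. Relative compactness follows from (A.4), and we assume that $\psi_n\to\psi$.

For $m\le m_n$, we have $\mathrm P_\theta[G_n(\theta)\cap E_m^-]=\mathrm P_\theta[E_m^-]-\beta_{nm_n}$. By Lemma A.6, this tends to zero as $n\to\infty$ and then $m\to\infty$. Outside $E_m^-$ and the exceptional event of Lemma A.5,
$$
\sum_{k\ge m}\mu_n(R_k)\le\sum_{k\ge m}k^Ce^{-(\log k)^2}.
$$
Together with (A.5), this shows that $Z_n1_{G_n(\theta)}=O_{\rm P}(1)$. It also shows that, with $B(\theta,r)$ denoting the open cap of radius $r$,
$$
\lim_{r\to0}\limsup_{n\to\infty}\mathrm E_\theta\big[1_{G_n(\theta)}\min\{1,\mu_n(B(\theta,r))\}\big]=0 .
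$$

Put $\tilde\mu_n(d\theta)=1_{G_n(\theta)}\mu_n(d\theta)$ and $\tilde Z_n=\tilde\mu_n(\mathcal S)$. For every $M$,
$$
\mathrm E_0[\tilde Z_n1_{\{Z_n>M\}}]=\mathrm P_\theta[G_n(\theta),Z_n>M],\qquad\mathrm E_0[(Z_n-\tilde Z_n)1_{\{Z_n\le M\}}]=\mathrm P_\theta[G_n(\theta)^c,Z_n\le M].
$$
Hence, under $\mathrm P_0$, the sequence $(\tilde Z_n)$ is uniformly integrable and $Z_n-\tilde Z_n\to0$ in probability. Let $(W,(1-\beta)\mu)$ be a subsequential limit in law of $(W_n,\tilde\mu_n)$. The expectation involving $B(\theta,r)$ above dominates $\mathrm E_0\int\min\{1,\tilde\mu_n(B(\theta,r))\}\,\tilde\mu_n(d\theta)$. This functional of $\tilde\mu_n$ is lower semicontinuous, so $\mu$ is almost surely non-atomic.

*First moment of the limit.* Write $\mathcal M=\mathcal M_\psi$ and $\mathcal M_j=\mathcal M_{\psi,j}$. Lemma A.7 and uniform integrability give
$$
\mathrm E\int H(\theta,W)\,\mu(d\theta)=\int\mathrm E[H(\theta,W+\psi_\theta)]\,\sigma(d\theta) \tag{A.8}
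$$
for bounded continuous $H$, hence for all measurable $H\ge0$. By the finite-dimensional Cameron–Martin formula, the conditional expectation of $\mu$ given the values of $W$ on the $j$th partition is $\mathcal M_j$. Thus $\mathrm E[\mu\mid W]=\mathcal M$. In particular, $\mathrm E[\mathcal M]=\sigma$, and (A.8) also holds with $\mathcal M$ in place of $\mu$.

*Second moment of the limit.* Let $a\ge0$ be continuous with compact support in $\{(\theta,\theta'):\theta'\ne\pm\theta\}$, and let $b\ge0$ be bounded and continuous. By Lemma A.2(i), the convergence in Lemma A.7 is dominated on the support of $a$. Fatou's lemma therefore yields
$$
\mathrm E\Big[b(W)\iint a\,d\mu\,d\mu\Big]\le\iint a(\theta,\theta')\,e^{\Gamma(\theta,\theta')}\,\mathrm E[b(W+\psi_\theta+\psi_{\theta'})]\,\sigma(d\theta)\sigma(d\theta'). \tag{A.9}
$$

We claim that equality holds in (A.9) when $\mu$ is replaced with $\mathcal M$. Shifting $W$ by $\psi_\theta$ multiplies $\mathcal M_j(d\theta')$ by $e^{\Gamma_j(\theta,\theta')}$, where $\Gamma_j(\theta,\theta')=\int\psi_\theta\,T_j\psi_{\theta'}\,d\sigma$ is continuous. Moreover, $\Gamma_j\to\Gamma$ uniformly on the support of $a$. To see this, split $\psi$ into its restriction to $[v,1-v]$ and a remainder. The rotations of the first part form a compact subset of $L^2(\sigma)$, on which $T_j$ converges uniformly to the identity. For small $v$ and large $j$, the terms involving the remainder are at most a constant times its $L^1$ norm, since $\psi_{\theta'}$ is bounded near $\pm\theta$ and conversely.

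Now apply (A.8) for $\mathcal M$ to $H(\theta,W)=b(W)\liminf_j\int a(\theta,\theta')\mathcal M_j(d\theta')$. This gives
$$
\mathrm E\Big[b(W)\iint a\,d\mathcal M\,d\mathcal M\Big]=\int\mathrm E\Big[b(W+\psi_\theta)\int a(\theta,\theta')e^{\Gamma(\theta,\theta')}\mathcal M(d\theta')\Big]\sigma(d\theta).
$$
A second application of (A.8) proves the claim.

Consequently, $\mathrm E[\iint a\,d\mu\,d\mu\mid W]\le\iint a\,d\mathcal M\,d\mathcal M$. Since $\mu$ is non-atomic, $\mu\otimes\mu$ does not charge $\{\theta'=\pm\theta\}$. By monotone convergence, for every continuous $s\ge0$ on $\mathcal S$,
$$
\mathrm E[\mu(s)^2\mid W]\le\mathcal M(s)^2=\big(\mathrm E[\mu(s)\mid W]\big)^2 .
$$
The conditional variance vanishes, so $\mu=\mathcal M$. This proves (3.1) and non-atomicity.

*Conclusion.* The density of $\mathcal M_j$ is a product of independent factors, one for each refinement of the partition, and each factor is bounded away from zero and infinity as a function of $\theta$. Hence $\{\mathcal M=0\}$ is a tail event. Since $\mathrm E[\mathcal M(\mathcal S)]=1$, it has probability zero.

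Finally, split the left-hand side of (3.2) according to $G_n(\theta)$. By (A.7), the contribution of $G_n(\theta)^c$ tends to the first term on the right. The contribution of $G_n(\theta)$ equals $\mathrm E_0\int H(\theta,\Pi_n)\,\tilde\mu_n(d\theta)$. It tends to the second term, by (3.1), positivity of $\mathcal M(\mathcal S)$ and uniform integrability. ∎

**Proof of Corollary 3.1.** When $\beta<1$, we may assume that $\psi_n\to\psi$.

(i) For fixed $r$ and large $n$, the average success probability is at most the expected largest posterior mass of a closed cap of radius $r$. This mass is an upper semicontinuous function of $\Pi_n$. Applying (3.2) and letting $r\to0$ gives the upper bound, because $\mathcal M_\psi$ is non-atomic. For a posterior draw, the success probability does not depend on $\theta$. By Theorem 3.1, its lower limit is at least $\beta$ for each fixed $r$, hence also for some $r_n\to0$.

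(ii) Under $\mathrm P_0$, the ratio $Z_n$ tends to zero if $\beta=1$. Otherwise, it tends in law to a positive variable with mean $1-\beta$. The result follows from Le Cam's first lemma.

(iii) By the Neyman–Pearson lemma, the smallest type II error is the integral over $(0,1-\alpha)$ of the null quantile function of $Z_n$. It converges to $(1-\beta)\int_0^{1-\alpha}Q_\psi>0$, and $\int_0^1Q_\psi=1$. ∎

**Proof of Corollary 3.2.** If $\rho^->1$, there are $\varepsilon>0$ and $k_n\to\infty$ with $K_{nk_n}\ge(1+\varepsilon)k_n\log2$. Lemma A.1 then gives $Y_{nk_n}\to\infty$ in probability. If $\rho^+<1$, the same lemma gives $\beta_{nm}\le2\sum_{k\ge m}\exp(-ck^{1-\gamma})$ for large $m$ and $n$. ∎

**Proof of Theorem 4.1.** Part (i) is in Lemma A.3. If $\beta=1$, then $Z_n\to\infty$, and Lemma A.3 applies along every subsequence on which $\sqrt n\,\tau_f$ is bounded or diverges. If $\beta<1$, let $\mathcal D_n$ be valid zones. Then $\mathrm E_0[\sigma(\mathcal D_n^c)]\le\alpha$. The test rejecting when $\sigma(\mathcal D_n)\le(1-\alpha)/2$ therefore has level at most $2\alpha/(1+\alpha)<1$. If $\mathcal D_n$ shrank, its power would tend to one, contradicting Corollary 3.1(iii). ∎

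**Proof of Theorem 4.2(i).** By (A.2), after halving $\varepsilon$, we may assume that $k=k_n\le\bar k$. By Lemma A.3, we may assume that $\sqrt n\,\tau_f=O(1)$. Fix $q$, take $\lambda=2^{1/q}$ in the definition of $g_\pm^*$, and put
$$
x_j^\pm=n|I_j|\,\phi(1\pm g_\pm^*(v_j)),\qquad m_j^\pm=\lfloor x_j^\pm/q^2\rfloor .
$$
The resulting template satisfies $0\le g_\pm\le g_\pm^*$, hence $\tau_g\le\tau_f$.

For $u\in I_j$, we have $g_\pm^*(\lambda u)\le g_\pm^*(v_j)\le g_\pm^*(u)$; for $j=J$, this holds because $g_\pm^*$ is maximal on $I_J$. Therefore $\lambda^{-2}K_k\le\sum x_j^\pm\le K_k$.

For each $i\le k$, there are $q$ indices with $v_j\in(2^{-i},2^{1-i}]$. For these, $x_j^+\le2n2^{-i}\phi(f(2^{-i}))$ and $x_j^-\le2n2^{-i}\phi(f(1-2^{-i}))$. Three indices $j$ remain. Hence
$$
n\int\phi(g)\ge q^2\sum m_j^\pm\ge\sum x_j^\pm-\sum\min(x_j^\pm,q^2)\ge\lambda^{-2}K_k-4q^3N_{nk}-6q^2 .
$$
Also, $-\log\omega(g)\le K_k/q+4e^{-q}(qk+3)+2\log(2qk)$. Lemma A.4 now gives
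$$
\log\nu_n(\mathcal S)\ge(2^{-2/q}-q^{-1})K_k-(\log2+4qe^{-q})k-4q^3N_{nk}-o_{\rm P}(k+K_k).
$$
Choose $q$ so large that $\kappa=2^{-2/q}-2/q$ satisfies $\kappa\ge1/2$ and $\kappa(1+\varepsilon)\log2\ge\log2+4qe^{-q}$. Take $C_\varepsilon=8q^3$. Under (4.2), the right-hand side is at least $K_k/q-o_{\rm P}(K_k)$, which diverges. Lemma A.3 concludes the proof. ∎

**Proof of Theorem 4.2(ii).** We hide additional entropy in the shape. Fix a large integer $m$ and put $I=m^2\log2+1$. For $s\in\{1,\dots,m\}^J$, define
$$
w_i=2^{-m(im+s_i)},\qquad\zeta_i=w_i^{-1/2}\big(1_{(0,w_i)}-w_i\big),\qquad\psi^s=\sqrt{2I}\sum_{i=1}^J\zeta_i .
$$
Let $(s,\theta)$ be uniformly distributed. We first show that, in the Gaussian model where $W'=W+\psi^s_\theta$ is observed, the mixture likelihood ratio $\bar Z_J$ is bounded in probability, uniformly in $J$, $s$ and $\theta$. Write $\Lambda(g)=\exp\{W'(g)-\frac12\|g\|_2^2\}$, so that $\bar Z_J$ is the average of $\Lambda(\psi^{s'}_{\theta'})$ over $(s',\theta')$.

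Say that $(s',\theta')$ has type $(j,S)$ if $j=\#\{i\le J:2^{-im^2}>w(\theta,\theta')\}$ and $S=\{i\le j:s_i'=s_i\}$. This type has probability at most $C2^{-jm^2}m^{-|S|}$. Put $h_S=\sqrt{2I}\sum_{i\in S}(\zeta_i)_\theta$.

Two normalized cap functions with measures $w\le w'$ have inner product at most $\sqrt{w/w'}$. This inner product is non-positive if the caps are disjoint and non-negative if they are concentric. Distinct measures in our construction differ by a power of $2^m$. Consequently, for large $m$,
$$
\log\mathrm E\frac{\Lambda(\psi^{s'}_{\theta'})}{\Lambda(h_S)}=\langle\psi^s_\theta-h_S,\psi^{s'}_{\theta'}-h_S\rangle\le\langle\psi^s_\theta-h_S,\psi^{s'}_{\theta'}\rangle\le16I2^{-m/2}j\le j .
$$
Summing over types, we obtain
$$
\bar Z_J\le\sum_{j=0}^JU_j\,2^{-jm^2}\max_{S\subset\{1,\dots,j\}}m^{-|S|}\Lambda(h_S),\qquad\text{with }U_j\ge0,\ \ \mathrm E[U_j]\le C(2e)^j .
$$

The same inner product bounds show that $\mathrm E[\log\Lambda(h_S)]\le(I+1)|S|$. So the logarithm of the maximum is at most
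$$
\sum_{i\le j}\big(\sqrt{2I}\,W((\zeta_i)_\theta)+I+1-\log m\big)_+ .
$$
For large $m$, this sum has mean at most $j(I+2-\log m)$, and it is a $2\sqrt{Ij}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it is at most $j(I+3-\log m)+O_{\rm P}(1)$, simultaneously for all $j$. Thus $\bar Z_J\le O_{\rm P}(1)\sum_jU_j(e^4/m)^j=O_{\rm P}(1)$ when $m>2e^5$. Choose $M$ such that $\bar Z_J<M$ with probability at least $4/5$ for all $J$.

Now take $f=1+\psi^s/\sqrt n$, and let $\mathrm Q_n$ be the mixture of the laws $\mathrm P^{(n)}_{\theta,f}$ over $(s,\theta)$. For fixed $J$, the functions $\psi^s$ are bounded. The likelihood ratios then converge in finite-dimensional distributions to their Gaussian counterparts and have bounded second moments, so their average $d\mathrm Q_n/d\mathrm P_0$ converges in law as well. Also, for $k=(J+1)m^2$, we have $K_{nk}\to\frac12\|\psi^s\|_2^2\ge I(J-1)$.

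Let $J=J_n\to\infty$ sufficiently slowly. Then $\frac12\le f\le2$, every choice of $s=s_n$ gives $\rho^-\ge\rho_1:=I/(m^2\log2)>1$, and $\mathrm Q_n[d\mathrm Q_n/d\mathrm P_0>M]\le1/4$ for large $n$. Coverage under uniformity implies that $\mathrm P_0[\sigma(\mathcal D_n)\le\frac12]\le2\alpha_0$. With $\alpha_0=1/(8M)$, we get $\mathrm Q_n[\sigma(\mathcal D_n)\le\frac12]\le\frac12$. The same inequality must hold for some component of the mixture. ∎

**Proof of Theorem 5.1.** Corollaries 3.1 and 3.2 settle consistency for $\xi\ne\sqrt2$. Let $\xi=\sqrt2$ and put $s_k=\|\psi^{[k]}\|_2^2=2k\log2+O(1)$. Under $\mathrm P_\theta$, the process $(Y_{nk})_k$ converges in finite-dimensional distributions to $(B(s_k)+s_k/2-k\log2)_k$, where $B$ is a Brownian motion. This limit is almost surely unbounded above, so $\beta=1$.

Now let $\xi>\sqrt2$, and define $\delta_n$ by $A(\delta_n)=1/n$. We first show that
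$$
n\int(f_\theta-f_{\theta'})\log(f_\theta/f_{\theta'})\,d\sigma\le C\qquad\text{if }\angle(\theta,\theta')\le\delta_n . \tag{A.10}
$$
The cap $B(\theta,2\delta_n)$ contributes at most $2n\int_0^{C/n}f\log(2f)=O(1)$. At angle $r\ge2\delta_n$ from $\theta$, we have $|f_\theta-f_{\theta'}|\le Cn^{-1/2}\delta_nr^{-d/2-1}$. The rest of the sphere therefore contributes at most $C\delta_n^2\int_{\delta_n}^\infty r^{-3}dr=O(1)$.

Le Cam's two-point argument and (A.10) give the lower bound on the error. Moreover, let $U$ be the average of $L(\theta')/L(\theta)$ over $B(\theta,\delta_n)$. Then $\mathrm E_\theta[U]=1$, and $\mathrm E_\theta[\log U]\ge-C$ by (A.10). Hence
$$
\frac{L(\theta)}{nZ_n}\le\frac1U=O_{\rm P}(1). \tag{A.11}
$$

Next, let $v=2^{-k}\ge1/n$ and let $h$ be as in Lemma A.2(ii). For $t\in(0,1)$,
$$
\mathrm E_\theta\Big[\Big(\frac{L_h(\theta)}{L(\theta)}\Big)^t\Big]\le\exp\Big\{-n\int\big[(1-t)f+th-f^{1-t}h^t\big]\Big\}.
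$$
The integrand is non-negative. On $(M_0/n,v/M_0)$, both $f$ and $h$ are within $CM_0^{-1/2}$ of one, and $\sqrt n(f-h)\ge\xi(1-M_0^{-1/2})u^{-1/2}$. There, the integrand is asymptotic to $t(1-t)(f-h)^2/2$ as $M_0\to\infty$. Since $\xi^2/2>1$, we can choose $t$ small and $M_0$ large so that the bound is at most $C(nv)^{-t(1+3\varepsilon)}$ for some $\varepsilon>0$.

By Markov's inequality and Lemma A.2(ii), outside an event of probability at most $C(nv)^{-t\varepsilon}$,
$$
\mu_n(R_k)\le v(nv)^{\varepsilon}L_h(\theta)\le(nv)^{-\varepsilon}\,\frac{L(\theta)}n .
$$
Sum this over the $k$ with $n2^{-k}\ge M$ and use (A.11). The posterior mass of $\{\theta':w(\theta,\theta')\ge2M/n\}$ then tends to zero in probability as $n\to\infty$ and then $M\to\infty$. A posterior draw therefore has error $O_{\rm P}(n^{-1/d})$. ∎
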